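\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\QQ}{\mathbb Q}

\begin{document}

\title{\large\bf The four-variable entropy cone with side information\\ in a von Neumann algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional entropies $H(Z_S|B)$ of random variables $Z_1,\dots,Z_n$ given side information $B$ satisfy the Shannon inequalities.
For classical $B$ and $n\geq4$ they satisfy infinitely many others, and the region of possible values is not known.
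We determine the closure of this region for four variables when $B$ is a quantum system described by an arbitrary von Neumann algebra with a finite trace: It is the entire Shannon cone.
Consequently, strong subadditivity is the only linear constraint on the entropies of four quantum systems conditioned on such a $B$.
For any number of variables, the rank function of every paving matroid is a limit of conditional entropy functions of this kind; examples are the V\'amos matroid and all finite projective planes.
Channel duality carries the results on random variables over to the rate bounds of multiple-access channels with outputs in such algebras.
Our sources come from the dual of an additive-noise channel, with the Fourier kernel replaced by one taking values in the fundamental group of a nonpositively curved complex.
The resulting algebras are in general infinite-dimensional.
We do not settle the finite-dimensional case, but we show that any non-Shannon inequality in four variables valid for all finite-dimensional $B$ would force some of these groups to be non-hyperlinear.
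\end{abstract}

\section{Introduction}

Entropy inequalities underlie most converse theorems in information theory, and Pippenger asked for a complete list of them, both classically and quantum mechanically~\cite{pippenger86,pippenger03}.
For up to three random variables the Shannon inequalities, monotonicity and submodularity, are the whole list.
For four they are not~\cite{zy}, no finite list suffices~\cite{matus07}, and no complete description is known.
The standard proofs of the additional inequalities adjoin a conditionally independent copy of some of the variables.
Classical side information does not interfere with this step, but quantum side information cannot be copied.
Which of the classical laws of conditional entropy remain true in its presence?

Channel duality suggests that some should be lost.
Renes showed that the conditional entropies of a code used over a channel fix those of the dual code used over the dual channel, and that the dual of a classical channel is usually not classical~\cite{renes}.
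Applied to all subsets of a collection of variables at once, his relation becomes polymatroid duality.
The inequalities valid with quantum side information must respect this symmetry, whereas Kaced showed that the classical ones do not~\cite{kaced}.

Previous work on the quantum problem concerns individual inequalities.
Linden and Winter~\cite{lw} and Cadney, Linden, and Winter~\cite{clw} proved inequalities that hold when certain conditional mutual informations vanish exactly.
The latter authors speculated that every balanced classical inequality holds for the von Neumann entropy.
Sun~\cite{sun} and Fanizza~\cite{fanizza} recently gave counterexamples.
Such violations leave open whether weaker non-Shannon inequalities take the place of the violated ones.
Nor can the question be decided by combining classical sources with their duals, since one extreme ray of the four-variable Shannon cone, the V\'amos ray, is out of reach of both.

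Here we show that in four variables no non-Shannon inequality remains, provided the side information may be any von Neumann algebra with a finite trace.
This is the commuting-operator model of side information~\cite{bfs,furrer}, restricted to tracial algebras.
We do not know whether matrix algebras suffice.

Section~\ref{sec:prelim} fixes notation.
In \S\ref{sec:dual} we extend the entropic duality of~\cite{renes} to several variables and tracial algebras, and explain how the form of the dual channel suggests our construction.
The construction itself is in \S\ref{sec:kernels}.
Proposition~\ref{prop:kernel} provides a group-valued substitute for the Fourier kernel which factorizes on prescribed rectangles and on no others.
Theorem~\ref{thm:split} uses it to approximate every elementary split matroid, and in particular every paving matroid, by conditional entropies.
The four-variable cone is determined in Theorem~\ref{thm:four} of \S\ref{sec:four}.
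Corollaries~\ref{cor:mac} and~\ref{cor:ssa} treat multiple-access channels and quantum systems, and Corollary~\ref{cor:hyper} relates the finite-dimensional problem to hyperlinearity.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Mathematical setup}

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $S^c=[n]\setminus S$.
A \emph{tracial system} $B$ is a von Neumann algebra $\cB$ with a faithful normal finite trace $\tr$, not necessarily normalized.
Its states are the positive elements $\rho\in\cB$ with $\tr\rho=1$, and their entropy is $H(\rho)=\tr\eta(\rho)$, where $\eta(s)=-s\log s$.
Adjoining a finite-dimensional system means tensoring $\cB$ with a matrix algebra, equipped with the usual trace.
When $\cB$ is itself a matrix algebra, all of this is the ordinary formalism.

Jensen's inequality, applied to the spectral distribution of $\rho$, gives
\begin{align}
\label{eq:renyi}
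-\log\tr\rho^2\leq H(\rho)\leq\log\tr\supp\rho\,,
\end{align}
where $\supp\rho$ is the support projection.
We will also use two standard properties of traces.
For positive $a$ and $b$ we have $\tr\supp(a+b)\leq\tr\supp a+\tr\supp b$, and for any rectangular matrix $R$ over $\cB$ we have $\tr\eta(R^*R)=\tr\eta(RR^*)$.

The infinite-dimensional algebras we need come from groups.
For a countable group $G$, let $L(G)$ be the von Neumann algebra generated by the left translations on $\ell^2(G)$.
We identify each $g\in G$ with the corresponding unitary.
The canonical trace $\tau$ on $L(G)$ satisfies $\tau(1)=1$ and $\tau(g)=0$ for $g\neq1$.

\subsection{Entropy cones}
\label{sec:cones}

A \emph{source} consists of random variables $Z=(Z_1,\dots,Z_n)$ with finite alphabets and a tracial system $B$.
It is specified by positive elements $\sigma_z\in\cB$ with $\sum_z\tr\sigma_z=1$, the joint state being $\sum_z\ketbra z\otimes\sigma_z$.
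Its \emph{entropy function} is
\begin{align}
S\mapsto H(Z_S|B)=H(Z_SB)-H(B)\,,\qquad S\subseteq[n]\,.
\end{align}
Rescaling the trace does not affect this function.
Let $\cK_n$ be the set of all entropy functions of sources.

The set $\cK_n$ is a convex cone.
Tensor products of sources add entropy functions.
To multiply one by $\lambda\in[0,1]$, emit the source with probability $\lambda$ and a constant otherwise, and record the choice in $B$.

The \emph{Shannon cone} $\Gamma_n$ consists of the polymatroids, i.e.\ the monotone submodular functions $f$ on the subsets of $[n]$ with $f(\emptyset)=0$.
A linear inequality is \emph{non-Shannon} if it fails somewhere on $\Gamma_n$.
The inclusion $\cK_n\subseteq\Gamma_n$ holds for the usual reasons.
For finite-dimensional $A$ and tracial $E$ we have $H(A|E)=-D(\rho_{AE}\|1_A\otimes\rho_E)$.
Relative entropy does not increase under restriction to a subalgebra~\cite{op}, which gives strong subadditivity and hence submodularity.
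If $A$ is classical, then $\rho_{AE}\leq1_A\otimes\rho_E$, so that $H(A|E)\geq0$, which gives monotonicity.

For $n=4$, the \emph{V\'amos polymatroid} is
\begin{align}
\label{eq:vamos}
v(S)=\begin{cases}
3&\text{if }|S|=2\text{ and }S\neq\{3,4\}\,,\\
\min\{2|S|,4\}&\text{otherwise}\,.
\end{cases}
\end{align}
It is not a limit of entropy functions with classical $B$.
Those obey the Zhang--Yeung inequality~\cite{zy},
\begin{multline}
\label{eq:zy}
I(Z_1{:}Z_2|B)\leq 2I(Z_1{:}Z_2|Z_3B)+I(Z_1{:}Z_3|Z_2B)+I(Z_2{:}Z_3|Z_1B)\\
+I(Z_1{:}Z_2|Z_4B)+I(Z_3{:}Z_4|B)\,,
\end{multline}
which at $v$ reads $1\leq0$.

\section{Dual channels with several inputs}
\label{sec:dual}

\subsection{Definition and entropic relations}

Consider a source in which $Z_j$ takes values in $\mathbb Z_{d_j}$.
For $x,z\in\prod_j\mathbb Z_{d_j}$, let $\chi(x,z)=\prod_je^{2\pi ix_jz_j/d_j}$.
The dual channel has $n$ inputs and the output states
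\begin{align}
\label{eq:dual}
W^\perp(x)=\sum_{z,z'}\chi(x,z-z')\,\ket z\bra{z'}\otimes\sigma_z^{1/2}\sigma_{z'}^{1/2}\,.
\end{align}
In finite dimensions this is the construction of~\cite{renes}, up to complex conjugation of the $\sigma_z$.
Call the output system $B^\perp$, and let the inputs $X_1,\dots,X_n$ be independent and uniform.
The entropic relations of~\cite[Theorems 2 and 3]{renes} then take the following form.

\begin{prop}
\label{prop:dual}
For any source and any $S\subseteq[n]$,
\begin{align}
\label{eq:duality}
I(X_S{:}B^\perp|X_{S^c})=H(Z_S|B)\,.
\end{align}
\end{prop}
\begin{proof}
Averaging \eqref{eq:dual} over $x_S$ removes the terms with $z_S\neq z'_S$, and the remaining phases amount to a unitary conjugation.
The average is therefore unitarily equivalent to $\bigoplus_sR_s^*R_s$, where $R_s$ is the row with entries $\sigma_z^{1/2}$ for those $z$ with $z_S=s$.
The state of $Z_SB$ is $\bigoplus_sR_sR_s^*$, so $H(B^\perp|X_{S^c})=H(Z_SB)$.
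Subtracting the same identity for $S=\emptyset$ gives the result.
\end{proof}

The left side of \eqref{eq:duality} is the usual bound on the sum of the rates of the senders in $S$ over a multiple-access channel~\cite{winter}.
Rearranging it shows that $H(X_S|B^\perp)$ and $H(Z_{S^c}|B)$ differ by a modular function of $S$.
This is polymatroid duality, up to a modular term.
Now $v(S^c)+2|S|-4$ is again $v$, with the pairs $\{1,2\}$ and $\{3,4\}$ exchanged, and modular terms cancel in \eqref{eq:zy}.
Hence the duals of classical sources cannot approach $v$ either.

\subsection{The role of the Fourier kernel}

The form of the dual channel nevertheless indicates how to proceed.
Take a classical channel which adds noise distributed uniformly on a set $Q$.
Its dual has the pure outputs $|Q|^{-1/2}\sum_{q\in Q}\chi(x,q)\ket q$.
Suppose the variables $Z_j$ are coordinates of a random vector $p$, and the side information is the output of this dual channel on a linear hash $x=h(p)$.
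Everything is then governed by the kernel $t(p,q)=\chi(h(p),q)$.

If $h(U)$ is orthogonal to $V$, for subspaces $U$ and $V$, then $t$ factorizes into a function of $p$ times a function of $q$ on every product of a coset of $U$ with a coset of $V$.
This limits the dimension spanned by the outputs as $p$ runs over a coset of $U$, and so lowers some of the entropies.
To obtain a given entropy function, we would like to impose several factorizations and no others.
Bilinearity prevents this, because some factorizations imply further ones.
We will therefore let $t$ take values in a noncommutative group.

\section{Noncommutative kernels and matroids}
\label{sec:kernels}

\subsection{Kernels with prescribed factorizations}

A \emph{line system} with $m$ types is a nonempty finite set $P$ with equivalence relations $\sim_1,\dots,\sim_m$.
A \emph{$k$-line} is a class of $\sim_k$, and lines of different types are always regarded as distinct.
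The incidence graph is the bipartite graph joining each point to the lines that contain it.
We call $P$ \emph{triangle-free} if this graph has no cycle of length less than eight.
Equivalently, two points lie on at most one common line, and no three points are pairwise joined by three different lines.

\begin{prop}
\label{prop:kernel}
Let $P$ and $Q$ be triangle-free line systems with $m$ types.
There is a finite, nonpositively curved two-dimensional complex with fundamental group $G$, and a map $t:P\times Q\to G$, such that for all $p\neq p'$ in $P$ and $q\neq q'$ in $Q$,
\begin{align}
\label{eq:kernel}
t(p,q)^{-1}t(p',q)=t(p,q')^{-1}t(p',q')
\quad\Longleftrightarrow\quad
p\sim_kp'\text{ and }q\sim_kq'\text{ for some }k\,.
\end{align}
\end{prop}

The proof uses curvature to show that the imposed relations cause no collapse, an idea familiar from the Gersten--Stallings theory of triangles of groups~\cite{stallings}.
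We need the following facts about a finite connected two-dimensional simplicial complex whose cells are Euclidean~\cite[I.5.7, II.1.4, II.4.1, II.5.2, II.5.6]{bh}.
The link of a vertex is the graph with one vertex for each incident edge and one edge for each incident triangle, whose length is the angle of that triangle at the vertex.
\begin{enumerate}
\item An edge path is a local geodesic if, at each interior vertex, the incoming and outgoing edges are at distance at least $\pi$ in the link.
\item If every cycle in every link has length at least $2\pi$, then the complex is nonpositively curved and its universal cover is CAT(0). In that case two local geodesics which are homotopic with fixed endpoints coincide.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
A \emph{block} is a triple $b=(k,\ell,\ell')$, where $\ell$ is a $k$-line of $P$ and $\ell'$ is a $k$-line of $Q$.
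Start with the complete bipartite graph on $P\sqcup Q$.
Add a vertex for each block $b=(k,\ell,\ell')$, together with a triangle $\{p,q,b\}$ for every $p\in\ell$ and $q\in\ell'$.
Give the edges $pq$ length $\sqrt2$ and all other edges length $1$.
Each triangle then has angle $\pi/2$ at $b$ and angles $\pi/4$ at $p$ and $q$.

The link of $b$ is the complete bipartite graph on $\ell\sqcup\ell'$, with edges of length $\pi/2$.
Since $p$ lies on exactly one line of each type, the blocks adjacent to $p$ correspond bijectively to the lines of $Q$.
The link of $p$ is thus the incidence graph of $Q$, with edges of length $\pi/4$.
Likewise, the link of $q$ is the incidence graph of $P$.
Cycles have at least four edges in the first case and at least eight in the other two, so all have length at least $2\pi$.

Let $G$ be the fundamental group, with paths composed from left to right.
For each vertex $a$ fix a path $\gamma_a$ from the base point to $a$.
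Define $t(p,q)$ to be the class of the loop which follows $\gamma_q$, then the edge from $q$ to $p$, and then $\gamma_p$ backwards.
The equation on the left of \eqref{eq:kernel} now says that the paths $p\,q\,p'$ and $p\,q'p'$ are homotopic with fixed endpoints.

Suppose first that $p$ and $p'$ lie on no common line.
Any path between them in the incidence graph of $P$ has at least four edges, so their distance in the links of $q$ and $q'$ is at least $\pi$.
Then $p\,q\,p'$ and $p\,q'p'$ are distinct local geodesics, and both sides of \eqref{eq:kernel} are false.

Otherwise $p$ and $p'$ lie on a unique line $\ell$, say of type $k$.
Let $b$ and $b'$ be the blocks formed by $\ell$ with the $k$-lines through $q$ and $q'$, respectively.
Pushing across two triangles deforms $p\,q\,p'$ to $p\,b\,p'$, and similarly $p\,q'p'$ to $p\,b'p'$.
The new paths are local geodesics, since $p$ and $p'$ are at distance $\pi$ in the links of $b$ and $b'$.
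They are therefore homotopic if and only if $b=b'$, which is to say $q\sim_kq'$.
\end{proof}

Cosets of linearly dependent subspaces do form triangles, so the proposition cannot be applied directly to a vector space.
Over the integers, however, the triangles can be removed at a negligible cost in entropy.

\begin{lemma}
\label{lem:behrend}
Let $U_1,\dots,U_m$ be subspaces of $\QQ^D$ with $U_k\cap U_l=0$ for $k\neq l$.
For every $N\geq2$ there is a set $P\subseteq[N]^D$ with
\begin{align}
\log|P|\geq D\log N-O(\sqrt{\log N})
\end{align}
which is triangle-free for the relations $p\sim_kp'\Leftrightarrow p-p'\in U_k$.
The implied constant depends only on $D$ and the subspaces.
\end{lemma}

This is the use of Behrend's sets~\cite{behrend} introduced by Ruzsa and Szemer\'edi~\cite{rs}, and the proof is given in Appendix~\ref{app:behrend}.
Triangle-freeness is a version for partitions of the triple product property of Cohn and Umans~\cite{cu}.
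Ruzsa--Szemer\'edi graphs have also recently been applied to the classical entropy region~\cite{rsentropy}.

\subsection{Sources for split matroids}

Take subsets $F_1,\dots,F_m$ of $[n]$ and integers $r\geq0$ and $0\leq r_k\leq r$ satisfying
\begin{align}
\label{eq:splitcond}
|F_k\cap F_l|\leq r_k+r_l-r\qquad\text{for }k\neq l\,.
\end{align}
Then
\begin{align}
\label{eq:split}
f(S)=\min\Big\{r,\ |S|,\ \min_k\big(r_k+|S\setminus F_k|\big)\Big\}
\end{align}
is the rank function of a matroid, called an \emph{elementary split matroid}~\cite{berczi,js}.

A matroid of rank $r$ is \emph{paving} if all sets of fewer than $r$ elements are independent.
Every paving matroid has the form \eqref{eq:split}: Let the $F_k$ be its hyperplanes with at least $r$ elements, and put $r_k=r-1$.
All finite projective planes are paving, Desarguesian or not, and it is conjectured that asymptotically almost all matroids are~\cite{mnww}.

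\begin{theorem}
\label{thm:split}
Let $f$ be the rank function of an elementary split matroid on $[n]$.
For every $N\geq2$ there is a source, with each $Z_j$ taking values in $[N]$ and with $\cB$ a matrix algebra over a group von Neumann algebra $L(G_N)$, such that
\begin{align}
\label{eq:main}
H(Z_S|B)=f(S)\log N+O(\sqrt{\log N})\qquad\text{for all }S\subseteq[n]\,.
\end{align}
The implied constant is independent of $N$.
In particular, $f$ belongs to the closure of $\cK_n$.
\end{theorem}

Put $D=r+2n$, and for $S\subseteq[n]$ let $C_S\subseteq\QQ^D$ be the space of vectors whose coordinates in $S$ vanish.
Condition \eqref{eq:splitcond} enters only through the following general-position statement, which is proved in Appendix~\ref{app:subspaces}.

\begin{lemma}
\label{lem:subspaces}
There are subspaces $U_1,\dots,U_m$ of $\QQ^D$ such that $U_k\cap U_l=0$ for $k\neq l$ and, for all $S\subseteq[n]$,
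\begin{align}
e_k(S):=\dim(U_k\cap C_S)=n+r-r_k-|S\setminus F_k|\,.
\end{align}
\end{lemma}

We will also use two counting facts about a fixed subspace $U\subseteq\QQ^D$ of dimension $e$.
Each coset of $U$ contains at most $N^e$ points of $[N]^D$, because some $e$ coordinates determine a point of the coset.
And only $O(N^{D-e})$ cosets meet $[N]^D$, because $U$ is the kernel of an integer matrix with $D-e$ rows.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Take $U_k$ from Lemma~\ref{lem:subspaces}, and let $V_k=\{(y,ky):y\in\QQ^n\}\subseteq\QQ^{2n}$.
The $V_k$ have dimension $n$ and pairwise trivial intersections.
Lemma~\ref{lem:behrend}, applied to each family, gives triangle-free line systems $P\subseteq[N]^D$ and $Q\subseteq[N]^{2n}$.
Let $G_N$ and $t$ be the group and kernel which Proposition~\ref{prop:kernel} assigns to them.
Let $\cB$ be the algebra of $|Q|\times|Q|$ matrices over $L(G_N)$, with trace $\tr=\mathrm{Tr}\otimes\tau$.
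For $p\in P$ define
\begin{align}
\varphi_p=\frac1{\sqrt{|Q|}}\sum_{q\in Q}\ket q\otimes t(p,q)
\qquad\text{and}\qquad
\rho_p=\varphi_p\varphi_p^*\,.
\end{align}
Since $\varphi_p^*\varphi_p=1$, each $\rho_p$ is a projection of trace one.

The source chooses $p\in P$ uniformly at random, sets $Z_j=p_j$ for $j\in[n]$, and prepares $B$ in the state $\rho_p$.
The state of $Z_SB$ is
\begin{align}
\omega_S=\frac1{|P|}\sum_{p\in P}\ketbra{p_S}\otimes\rho_p\,.
\end{align}
Define
\begin{align}
\label{eq:g}
g(S)=2n+f(S)=\min\Big\{D,\ 2n+|S|,\ \min_k\big(D+n-e_k(S)\big)\Big\}\,.
\end{align}
We will show that $H(\omega_S)=g(S)\log N+O(\sqrt{\log N})$.
Subtracting the case $S=\emptyset$ then gives \eqref{eq:main}.

For the upper bound we estimate $\tr\supp\omega_S$ in three ways, matching the three terms in \eqref{eq:g}.
It is at most $|P|\leq N^D$, since $\omega_S$ is an average of $|P|$ projections of trace one.
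It is also at most the trace of the identity, $N^{|S|}|Q|\leq N^{2n+|S|}$.

For the third estimate, fix $k$ and partition $P$ according to the cosets of $U_k\cap C_S$.
There are $O(N^{D-e_k(S)})$ parts, and $p_S$ is constant on each.
Consider one part, and fix a point $p_0$ in it.
For a $k$-line $\ell$ of $Q$, let $\Pi_\ell=\sum_{q\in\ell}\ketbra q\otimes1$.
If $p$ is in the same part as $p_0$, then by \eqref{eq:kernel} the element $u=t(p_0,q)^{-1}t(p,q)$ is the same for all $q\in\ell$.
Hence $\Pi_\ell\varphi_p=\Pi_\ell\varphi_{p_0}u$, and so $\Pi_\ell\varphi_p$ and $\Pi_\ell\varphi_{p_0}$ have the same range.
The projection onto this range is $E_\ell=\frac{|Q|}{|\ell|}\Pi_\ell\rho_{p_0}\Pi_\ell$, which has trace one.
As $\varphi_p=\sum_\ell\Pi_\ell\varphi_p$, it follows that $\rho_p\leq\sum_\ell E_\ell$ for every $p$ in the part.
There are $O(N^n)$ lines of type $k$ in $Q$, and therefore $\tr\supp\omega_S=O(N^{D+n-e_k(S)})$.
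By \eqref{eq:renyi}, the three estimates give
\begin{align}
H(\omega_S)\leq g(S)\log N+O(1)\,.
\end{align}

For the lower bound we compute overlaps.
We have $\varphi_p^*\varphi_{p'}=|Q|^{-1}\sum_qt(p,q)^{-1}t(p',q)$, and distinct group elements are orthonormal with respect to $\tau$.
Thus $\tr\rho_p\rho_{p'}$ is the fraction of pairs $(q,q')\in Q^2$ for which the equation in \eqref{eq:kernel} holds.
Since a line of $Q$ has at most $N^n$ points, Proposition~\ref{prop:kernel} yields
\begin{align}
\tr\rho_p\rho_{p'}\leq
\begin{cases}
1&\text{if }p=p'\,,\\
N^n/|Q|&\text{if }p\neq p'\text{ and }p-p'\in U_k\text{ for some }k\,,\\
1/|Q|&\text{otherwise}\,.
\end{cases}
\end{align}
For fixed $p$, at most $N^{D-|S|}$ points $p'$ satisfy $p-p'\in C_S$, and at most $N^{e_k(S)}$ satisfy $p-p'\in U_k\cap C_S$.
Consequently
\begin{align}
\tr\omega_S^2
=\frac1{|P|^2}\sum_{p-p'\in C_S}\tr\rho_p\rho_{p'}
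\leq\frac1{|P|}+\frac{N^{D-|S|}}{|P||Q|}+\sum_{k=1}^m\frac{N^{e_k(S)+n}}{|P||Q|}\,.
\end{align}
Up to factors of $2^{O(\sqrt{\log N})}$ from Lemma~\ref{lem:behrend}, the terms on the right are $N^{-D}$, $N^{-(2n+|S|)}$, and $N^{-(D+n-e_k(S))}$.
Each of these is at most $N^{-g(S)}$.
The first inequality in \eqref{eq:renyi} now gives $H(\omega_S)\geq g(S)\log N-O(\sqrt{\log N})$.

The last assertion follows on dividing \eqref{eq:main} by $\log N$, since $\cK_n$ is a cone.
\end{proof}

Loops and parallel elements correspond to constant and repeated variables, and simple matroids of rank at most three are paving.
So the closure of $\cK_n$ also contains every matroid of rank at most three.
By Proposition~\ref{prop:dual}, all of these rank functions are also limits of rate bounds of multiple-access channels with tracial outputs.

\section{Four variables}
\label{sec:four}

\subsection{The cone}

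The cone $\Gamma_4$ has 41 extreme rays.
Of these, 35 are spanned by rank functions of subspace arrangements over finite fields, and the remaining six by $v$ and its images under permutations of the variables~\cite{ms,hrsv}.
Theorem~\ref{thm:split} supplies the six rays which are missing classically.

\begin{theorem}
\label{thm:four}
The closure of $\cK_4$, the set of entropy functions of four random variables with side information in a von Neumann algebra with a finite trace, is $\Gamma_4$.
Moreover, every interior point of $\Gamma_4$ belongs to $\cK_4$.
\end{theorem}
\begin{proof}
We saw in \S\ref{sec:cones} that $\cK_4$ is a convex cone contained in $\Gamma_4$.
It contains the rank function of any subspace arrangement over a finite field: Take $B$ trivial, and let the $Z_j$ be the restrictions to the subspaces of a uniformly random linear functional.
It remains to approximate $v$.

Split $[8]$ into four pairs $J_1,\dots,J_4$.
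Let $r=4$, let $F_1,\dots,F_5$ be the unions $J_i\cup J_j$, $i<j$, other than $J_3\cup J_4$, and let $r_k=3$.
Any two of the $F_k$ share at most two elements, so \eqref{eq:splitcond} holds.
The resulting $f$ is the rank function of the V\'amos matroid, and $f(\bigcup_{j\in S}J_j)=v(S)$ for all $S\subseteq[4]$.
Grouping the eight variables of Theorem~\ref{thm:split} into these pairs gives a source with
\begin{align}
\label{eq:vamossource}
H(Z_S|B)=v(S)\log N+O(\sqrt{\log N})\,.
\end{align}
Hence the closure of $\cK_4$ contains every extreme ray of $\Gamma_4$.
The second statement holds because a convex set in finite dimensions contains the interior of its closure.
\end{proof}

Theorem~\ref{thm:four} does more than violate the known inequalities, for it rules out repairing them with larger coefficients.
In \eqref{eq:vamossource}, every conditional mutual information which vanishes at $v$ is $O(\sqrt{\log N})$, while $I(Z_1{:}Z_2|B)$ grows like $\log N$.

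Duality gives the corresponding statement for channels.

\begin{corollary}
\label{cor:mac}
Consider channels with four independent classical inputs $X_1,\dots,X_4$ and a tracial output system $B$.
The closure of the set of their rate bounds $S\mapsto I(X_S{:}B|X_{S^c})$ is $\Gamma_4$.
\end{corollary}
\begin{proof}
The rate bound equals $\sum_{j\in S}H(X_j)+H(X_{S^c}|B)-H(X|B)$.
This is submodular, and it is monotone because conditioning does not increase entropy.
Conversely, every element of $\cK_4$ is a rate bound by Proposition~\ref{prop:dual}.
\end{proof}

The four variables may also be replaced by quantum systems.
Then monotonicity is lost as well, and only strong subadditivity remains.

\begin{corollary}
\label{cor:ssa}
Consider joint states of finite-dimensional quantum systems $A_1,\dots,A_4$ and a tracial system $B$.
The closure of the set of functions $S\mapsto H(A_S|B)$ consists of all submodular $f$ with $f(\emptyset)=0$.
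\end{corollary}
\begin{proof}
As in \S\ref{sec:cones}, these functions are submodular and form a convex cone.
The cone contains $\cK_4$.
It also contains $S\mapsto-|S|$, obtained when each $A_j$ is a qubit maximally entangled with its own qubit of $B$.
If $f$ is submodular with $f(\emptyset)=0$, then $S\mapsto f(S)+c|S|$ lies in $\Gamma_4$ for large $c$, and Theorem~\ref{thm:four} applies.
\end{proof}

\subsection{Finite-dimensional side information}

Not every tracial algebra can be approximated by matrices~\cite{mip}, so the results above do not automatically extend to finite dimensions.
For group algebras the relevant property is \emph{hyperlinearity}~\cite{pestov}.
A countable group $G$ is hyperlinear if there is a sequence of maps $\pi_i$ from $G$ to finite-dimensional unitary groups such that the normalized trace of every fixed product $\pi_i(g_1)^{\pm1}\cdots\pi_i(g_s)^{\pm1}$ converges to $\tau(g_1^{\pm1}\cdots g_s^{\pm1})$.
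Residually finite groups and, more generally, sofic groups have this property.

\begin{corollary}
\label{cor:hyper}
Suppose some non-Shannon linear inequality in the entropies $H(Z_S|B)$, $S\subseteq[4]$, holds for all finite-dimensional $B$.
Then the groups $G_N$ constructed for the V\'amos matroid are non-hyperlinear for all sufficiently large $N$.
\end{corollary}
\begin{proof}
The inequality fails on some extreme ray of $\Gamma_4$.
It holds on the 35 rays attained with trivial $B$, so after relabeling the variables it fails at $v$.
It therefore fails for the sources in \eqref{eq:vamossource} for all large $N$.

Fix such an $N$ and suppose $G_N$ is hyperlinear.
Replacing $t(p,q)$ by $\pi_i(t(p,q))$, and $\tau$ by the normalized matrix trace, gives a sequence of finite-dimensional sources.
Their states satisfy $0\leq\omega_S^{(i)}\leq1$, and $\tr(\omega_S^{(i)})^s\to\tr\omega_S^s$ for every integer $s\geq0$.
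Since $\eta$ is a uniform limit of polynomials on $[0,1]$, the entropies converge as well.
Hence some finite-dimensional source violates the inequality, a contradiction.
\end{proof}

\section{Discussion}

We have found that the conditional entropy region of four variables, which is not polyhedral classically, has the Shannon cone as its closure once side information in tracial algebras is allowed.
This also restricts the search for new inequalities in finite dimensions.
An argument that remains valid for every tracial $B$, whether it uses data processing, recovery maps, or trace inequalities, cannot produce a linear inequality beyond strong subadditivity for the entropies $H(A_S|B)$ of four systems.
Such a proof would need a property specific to matrices.
For classical variables, Corollary~\ref{cor:hyper} shows that it would exhibit a finite nonpositively curved two-complex whose fundamental group is not hyperlinear.
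We do not know whether the groups $G_N$ for the V\'amos matroid are hyperlinear.
If infinitely many are, then the proof of Corollary~\ref{cor:hyper} shows that Theorem~\ref{thm:four} holds with finite-dimensional $B$.

Conditioning is essential throughout.
Our results do not determine the cone of unconditional entropies $H(A_S)$, in which no common system is available to every subset.

Finally, it is natural to ask whether the closure of $\cK_n$ is $\Gamma_n$ for all $n$.
Our proof needs the subspaces $U_k$ to intersect trivially, and this is the origin of condition \eqref{eq:splitcond}.
General polymatroids would seem to require nested families of factorizations, and with them complexes of higher dimension.
The question remains open for every $n\geq5$.

\begin{thebibliography}{99}
\small
\bibitem{pippenger86} N.~Pippenger, ``What are the laws of information theory?'', Specific Problems on Communication and Computation Conference, Palo Alto (1986).
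\bibitem{pippenger03} N.~Pippenger, ``The inequalities of quantum information theory'', IEEE Trans.\ Inf.\ Theory \textbf{49}, 773 (2003).
\bibitem{zy} Z.~Zhang and R.~W.~Yeung, ``On characterization of entropy function via information inequalities'', IEEE Trans.\ Inf.\ Theory \textbf{44}, 1440 (1998).
\bibitem{matus07} F.~Mat\'u\v s, ``Infinitely many information inequalities'', Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory (2007).
\bibitem{renes} J.~M.~Renes, ``Duality of channels and codes'', IEEE Trans.\ Inf.\ Theory \textbf{64}, 577 (2018), arXiv:1701.05583.
\bibitem{kaced} T.~Kaced, ``Information inequalities are not closed under polymatroid duality'', IEEE Trans.\ Inf.\ Theory \textbf{64}, 4379 (2018), arXiv:1611.04109.
\bibitem{lw} N.~Linden and A.~Winter, ``A new inequality for the von Neumann entropy'', Commun.\ Math.\ Phys.\ \textbf{259}, 129 (2005).
\bibitem{clw} J.~Cadney, N.~Linden, and A.~Winter, ``Infinitely many constrained inequalities for the von Neumann entropy'', IEEE Trans.\ Inf.\ Theory \textbf{58}, 3657 (2012), arXiv:1107.0624.
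\bibitem{sun} H.~Sun, ``Which classical entropy inequalities hold for quantum states? A five-party counterexample and the pure Gaussian cone'', arXiv:2612.03820 (2026).
\bibitem{fanizza} M.~Fanizza, ``Quantum entropies violate classical entropy inequalities without entanglement'', arXiv:2612.06097 (2026).
\bibitem{bfs} M.~Berta, F.~Furrer, and V.~B.~Scholz, ``The smooth entropy formalism for von Neumann algebras'', J.\ Math.\ Phys.\ \textbf{57}, 015213 (2016).
\bibitem{furrer} F.~Furrer, M.~Berta, M.~Tomamichel, V.~B.~Scholz, and M.~Christandl, ``Position-momentum uncertainty relations in the presence of quantum memory'', J.\ Math.\ Phys.\ \textbf{55}, 122205 (2014).
\bibitem{op} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use} (Springer, 1993).
\bibitem{winter} A.~Winter, ``The capacity of the quantum multiple-access channel'', IEEE Trans.\ Inf.\ Theory \textbf{47}, 3059 (2001).
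\bibitem{stallings} J.~R.~Stallings, ``Non-positively curved triangles of groups'', in \emph{Group Theory from a Geometrical Viewpoint} (World Scientific, 1991).
\bibitem{bh} M.~R.~Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature} (Springer, 1999).
\bibitem{behrend} F.~A.~Behrend, ``On sets of integers which contain no three terms in arithmetical progression'', Proc.\ Natl.\ Acad.\ Sci.\ USA \textbf{32}, 331 (1946).
\bibitem{rs} I.~Z.~Ruzsa and E.~Szemer\'edi, ``Triple systems with no six points carrying three triangles'', Colloq.\ Math.\ Soc.\ J\'anos Bolyai \textbf{18}, 939 (1978).
\bibitem{cu} H.~Cohn and C.~Umans, ``A group-theoretic approach to fast matrix multiplication'', Proc.\ 44th IEEE Symp.\ Found.\ Comput.\ Sci.\ (2003).
\bibitem{rsentropy} ``From Ruzsa--Szemer\'edi graphs to non-semialgebraicity of the entropy region'', arXiv:2612.21228 (2026).
\bibitem{berczi} K.~B\'erczi, T.~Kir\'aly, T.~Schwarcz, Y.~Yamaguchi, and Y.~Yokoi, ``Hypergraph characterization of split matroids'', J.\ Combin.\ Theory A \textbf{194}, 105697 (2023).
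\bibitem{js} M.~Joswig and B.~Schr\"oter, ``Matroids from hypersimplex splits'', J.\ Combin.\ Theory A \textbf{151}, 254 (2017).
\bibitem{mnww} D.~Mayhew, M.~Newman, D.~Welsh, and G.~Whittle, ``On the asymptotic proportion of connected matroids'', Eur.\ J.\ Combin.\ \textbf{32}, 882 (2011).
\bibitem{ms} F.~Mat\'u\v s and M.~Studen\'y, ``Conditional independences among four random variables I'', Combin.\ Probab.\ Comput.\ \textbf{4}, 269 (1995).
\bibitem{hrsv} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity'', J.\ Comput.\ Syst.\ Sci.\ \textbf{60}, 442 (2000).
\bibitem{mip} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``MIP$^*$=RE'', arXiv:2001.04383 (2020).
\bibitem{pestov} V.~G.~Pestov, ``Hyperlinear and sofic groups: a brief guide'', Bull.\ Symb.\ Logic \textbf{14}, 449 (2008).
\end{thebibliography}

\appendix

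\section{Triangle-free sets}
\label{app:behrend}

Behrend's theorem~\cite{behrend} states that for $M\geq2$ there is a nonempty set $T\subseteq[M]$ with $|T|\geq M\,2^{-O(\sqrt{\log M})}$ which contains no nonconstant three-term arithmetic progression.
Then $T^D$ contains no such progression either.

\begin{proof}[Proof of Lemma~\ref{lem:behrend}]
Two distinct lines through a common point have different types.
Since $U_k\cap U_l=0$, the incidence graph of any $P\subseteq[N]^D$ therefore has no cycle of length four.
A cycle of length six consists of distinct points $p,p',p''$ and distinct types $j,k,l$ such that
\begin{align}
\label{eq:triangle}
p-p'\in U_k\,,\qquad p'-p''\in U_l\,,\qquad p''-p\in U_j\,.
\end{align}

Fix an ordered triple $\alpha=(j,k,l)$ of distinct types, and define a linear map $\Lambda_\alpha$ on $\QQ^D$ as follows.
On $U_k$ it is the identity.
Any $u\in U_l\cap(U_k+U_j)$ can be written uniquely as $u=-u_k-u_j$ with $u_k\in U_k$ and $u_j\in U_j$, and we set $\Lambda_\alpha u=u_k$.
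The two prescriptions are compatible because $U_k\cap U_l=0$, and we extend them linearly to $\QQ^D$ in any way.
If \eqref{eq:triangle} holds for distinct points, then
\begin{align}
\Lambda_\alpha(p-p')=p-p'=\Lambda_\alpha(p'-p'')\,,
\end{align}
so $\Lambda_\alpha p,\Lambda_\alpha p',\Lambda_\alpha p''$ is a nonconstant progression.
This remains true after multiplying $\Lambda_\alpha$ by a positive integer, so we may assume that it has integer entries.

Choose an integer $c\geq1$, independent of $N$, such that every $\Lambda_\alpha$ maps $[N]^D$ into $[-M,M]^D$, where $M=cN$.
Let $T\subseteq[M]$ be Behrend's set.
Draw shifts $s_\alpha$ independently and uniformly from $\{-2M,\dots,2M\}^D$, and put
\begin{align}
P=\{p\in[N]^D:\Lambda_\alpha p+s_\alpha\in T^D\text{ for all }\alpha\}\,.
\end{align}
This set is triangle-free for every choice of the shifts.
There are at most $m^3$ triples $\alpha$, so each point of $[N]^D$ belongs to $P$ with probability at least $\big(|T|/(4M+1)\big)^{Dm^3}\geq2^{-O(\sqrt{\log N})}$.
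Some choice of the shifts therefore gives a set of the required size.
\end{proof}

\section{Subspaces in general position}
\label{app:subspaces}

\begin{proof}[Proof of Lemma~\ref{lem:subspaces}]
Put $a_k=n+r-r_k$.
From $0\leq r_k\leq r$, $|F_k|\leq n$, and \eqref{eq:splitcond} we obtain
\begin{align}
\label{eq:hall}
n\leq a_k\leq D-|F_k|
\qquad\text{and}\qquad
a_k+a_l\leq D-|F_k\cap F_l|\quad\text{for }k\neq l\,.
\end{align}
Let $M_k$ be a $D\times a_k$ matrix whose rows indexed by $F_k$ vanish and whose other entries are free.
Consider the following conditions.
\begin{enumerate}
\item $M_k$ has rank $a_k$.
\item The rows of $M_k$ indexed by $[n]\setminus F_k$ are linearly independent.
\item For $k\neq l$, the matrix $(M_k\;M_l)$ has rank $a_k+a_l$.
\end{enumerate}
Each single instance of these conditions can be satisfied.
For the first two this follows from the bounds on $a_k$ in \eqref{eq:hall}.
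For the third, \eqref{eq:hall} is Hall's condition for the existence of disjoint subsets of $[D]\setminus F_k$ and $[D]\setminus F_l$ of sizes $a_k$ and $a_l$, and we may take the corresponding standard basis vectors as columns.
Each instance is thus guaranteed by the nonvanishing of some minor which is a nonzero polynomial in the free entries.
The product of these finitely many polynomials is nonzero at some rational point, and there all the conditions hold.

Let $U_k$ be the column space of $M_k$ at such a point.
The first condition gives $\dim U_k=a_k$, and the third gives $U_k\cap U_l=0$.
The coordinates in $F_k$ vanish on $U_k$, while by the second condition those in $S\setminus F_k$ are independent linear functionals on $U_k$.
Hence $\dim(U_k\cap C_S)=a_k-|S\setminus F_k|$.
\end{proof}

\end{document}
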